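# Hott Topics Remove the Price of Conditioning in Low-Rank Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic low-rank bandits were introduced under the hott topics assumption, by which all rows and columns of the reward matrix are mixtures of $d$ base rows and columns. We ask what this assumption is worth statistically, and show that it removes the conditioning of the matrix from the leading term of the regret. Let the matrix be $K\times L$, let $\sigma$ be its normalized $d$-th singular value, and let one entry be observed per step. Our polynomial-time algorithm, $\tt RookElim$, has $n$-step regret $O(\sqrt{d(K+L)n}+d^3(K+L)\sigma^{-2}\log n)$. The first term is optimal up to an absolute constant. If the best entry leads by a gap $\Delta$, this term can be replaced by $d(K+L)\Delta^{-1}\log n$. In contrast, general non-negative $K\times K$ matrices of rank $2$ force regret $\Omega(\sqrt{Kn/\sigma})$. We also show that hott topics in the rows alone suffice for a leading term free of $\sigma$.

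## 1 Introduction

We consider an agent that repeatedly picks an entry of an unknown low-rank matrix and earns a noisy version of it. Kveton et al. [14] gave a regret bound for rank above one under two assumptions. The first is that the matrix has *hott topics*: if the rows are products and the columns are audiences, then each is a blend of a few pure ones, which are also on offer. The second is that the agent plays a whole $d\times d$ submatrix and earns its best entry. Hott topics served there to make elimination by determinants possible, and later work on finding the best entry replaced them with the usual conditions of matrix completion [6, 18].

Do hott topics make the problem easier, or only easier to analyze? Counting parameters suggests the latter, since a hott topics matrix still has $\Theta(d(K+L))$ of them. We prove the former. In a general low-rank matrix, an error in a row and an error in a column can multiply and hide a better entry. To exclude this, the agent has to keep sampling poor entries, at a price that grows as the matrix becomes ill-conditioned. With hott topics, it pays for conditioning only once.

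This paper has three contributions. First, we prove that a rook move, which changes only the row or only the column, can shrink the gap of any entry in a fixed neighborhood of the optimum by a constant factor. Second, we turn this fact into an algorithm for single-entry feedback and give lower bounds (Theorems 1 and 2). They determine the minimax regret at large horizons as $\Theta(\sqrt{d(K+L)n})$, with no logarithm, condition number or incoherence parameter. Third, we show by a different argument that one-sided hott topics also remove $\sigma$ from the leading term (Theorem 3).

We write $[n]=\{1,\dots,n\}$ and denote the standard basis by $e_1,e_2,\dots$. Vectors are rows, and $\|\cdot\|$ is the Euclidean or operator norm. The set $\mathcal S_{K,d}$ consists of the non-negative $K\times d$ matrices with row sums at most one. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide only absolute constants.

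## 2 Setting

The mean rewards form a rank-$d$ matrix $R=UV^{\mathsf T}$, where $U\in\mathcal S_{K,d}$ and $V\in\mathcal S_{L,d}$. At time $t$, the agent pulls one entry $x_t\in[K]\times[L]$ and observes an independent reward in $[0,1]$ with mean $R(x_t)$. It knows $d$ and the horizon $n\ge3$. Let $\mu$ be the largest entry of $R$ and let $G(x)=\mu-R(x)$ be the *gap* of $x$. The regret is $\mathcal R(n)=\mathbb E\sum_{t\le n}G(x_t)$. When the best entry is unique, $\Delta$ denotes the smallest positive gap. We set
$$M=d(K+L),\qquad \sigma=\sigma_d(R)/\sqrt{KL},$$
where $\sigma_d$ is the $d$-th largest singular value. The agent knows neither $\sigma$ nor $\Delta$.

### 2.1 Hott Topics

The matrix has *hott rows* if there are $d$ *base rows* such that every row is a convex combination of them and the zero vector [14, 16]. In the analysis, we number the base rows $1,\dots,d$ and add a virtual zero row with index $0$. Then
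$$R(i,:)=\sum_{a=0}^d A(i,a)R(a,:)$$
for probability vectors $A(i,:)$. These are unique because the base rows are linearly independent. *Hott columns* are defined in the same way, with weights $B(j,b)$. A matrix with both properties has *hott topics*. Its maximum is attained at some base row $i^*$ and base column $j^*$, which we fix.

### 2.2 Cells

Disjoint sets of rows $P_1,\dots,P_d$ are *$\eta$-pure groups* if, after relabeling, $a\in P_a$ and $A(i,a)\ge1-\eta$ for all $i\in P_a$. They need not cover $[K]$. Given also $\eta$-pure groups of columns $Q_1,\dots,Q_d$, we call each product $P_a\times Q_b$ a *cell*. The *optimal cell* is the one that contains $(i^*,j^*)$.

The *cross* of an entry is the set of entries in its cell that share its row or its column, including the entry itself. One cross from each cell gives at most $\sum_{a,b}(|P_a|+|Q_b|)\le M$ entries in total.

## 3 Noise-Free Problem

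In a positive rank-$1$ matrix, an entry that is largest in its row and column is optimal. This fails in rank $2$, as $\mathrm{diag}(1,1/2)$ shows. Even within a cell, the best row may depend on the column. Nevertheless, local search converges geometrically in the optimal cell.

**Lemma 1.** *Let $R$ have hott topics. Then every entry satisfies*
$$G(i,j)\ge A(i,i^*)\,G(i^*,j)+B(j,j^*)\,G(i,j^*).$$
*In particular, if the groups are $\frac18$-pure and $x$ is in the optimal cell, then the cross of $x$ contains an entry with gap at most $\frac23G(x)$.*

*Proof.* The weights sum to one, so
$$G(i,j)=\sum_{a,b=0}^dA(i,a)B(j,b)G(a,b),$$
and all terms are non-negative. The terms with $a=i^*$ sum to $A(i,i^*)G(i^*,j)$, and those with $b=j^*$ sum to $B(j,j^*)G(i,j^*)$. The one term common to both sums is zero. For the second claim, both $(i^*,j)$ and $(i,j^*)$ are in the cross of $x=(i,j)$, and the smaller of their gaps is at most $\frac47G(x)$. ∎

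The noise-free algorithm therefore keeps one *pivot* in each cell and repeatedly moves it to the best entry of its cross. A sweep reads at most $M$ entries, and after $\ell$ sweeps the best pivot has gap at most $(2/3)^\ell$. The latent factors are needed only to form the groups, and so only to constant accuracy.

## 4 Noisy Problem

Noise raises three difficulties. The groups have to be learned, which we do once at the start (Lemma 2). A cross may contain very poor entries, which cannot be sampled as often as the good ones. Finally, a bound without logarithms allows only modest confidence levels, so the algorithm has to recover from its mistakes.

### 4.1 Algorithm $\tt RookElim$

After the groups are found, every pull belongs to a *run*. The procedure ${\tt Run}(x,\theta,\beta,m)$ pulls $x$ up to $m$ times. It *aborts* as soon as its first $s$ rewards sum to less than $s\theta-\beta$. Its *score* is $-\infty$ if it aborts, and its average reward otherwise. We call $\theta$ the *floor* of the run.

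We assume $n\ge4M$, since our bounds are trivial otherwise. Stage $\ell$ uses
$$\varepsilon_\ell=(3/4)^\ell,\qquad \delta_\ell=\frac{M}{n\varepsilon_\ell^2},$$
and $\bar\ell$ is the last index with $\delta_\ell\le1/4$. For $r\ge1$, let
$$a_{\ell,r}=\frac{(3/4)^r\varepsilon_\ell}{72},\qquad \beta_{\ell,r}=\frac{\log(2^r/\delta_\ell)}{\varepsilon_\ell},\qquad m_{\ell,r}=\Big\lceil\frac{\log(2^r/\delta_\ell)}{a_{\ell,r}^2}\Big\rceil .$$
The procedure ${\tt Halve}_\ell(E)$ works in rounds $r=1,2,\dots$. Round $r$ calls ${\tt Run}(x,\theta_\ell,\beta_{\ell,r},m_{\ell,r})$ for every remaining $x\in E$ and keeps the better-scoring half, rounded up. When a round leaves a single entry, that entry is returned. Ties are broken arbitrarily.

**Algorithm 1** ($\tt RookElim$).

1. Find $\frac18$-pure groups of rows and columns by Lemma 2. Choose any pivot $p_c$ in each cell $c$. Set $\theta_0=-3$.
2. For $\ell=0,\dots,\bar\ell$:
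   - (a) In each cell, set $p_c\gets{\tt Halve}_\ell(\text{cross of }p_c)$.
   - (b) If exactly one of the first-round runs in (a), over all cells, did not abort, let $x_\ell$ be its entry and *exit* to step 3.
   - (c) Set $x_\ell\gets{\tt Halve}_\ell(\text{all pivots})$.
   - (d) Let $z$ be the score of ${\tt Run}(x_\ell,\theta_\ell,\beta_{\ell,1},m_{\ell,1})$. Set $\theta_{\ell+1}\gets\max\{\theta_\ell,\ z-3.5\,\varepsilon_{\ell+1}\}$.
3. For $h$ from the last executed stage down to $0$, call ${\tt Run}(x_h,\theta_h,\beta_{h,1},\infty)$.

Step 3 is the recovery mechanism: when the latest leader disappoints, the agent returns to the previous one. The run with floor $\theta_0$ never aborts.

## 5 Analysis

Section 5.1 bounds the regret of $\tt RookElim$ using the lemmas of Section 5.2. Section 5.3 gives lower bounds, Section 5.4 treats one-sided hott topics, and Section 5.5 interprets the results.

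### 5.1 Upper Bound

**Theorem 1.** *On any hott topics matrix, $\tt RookElim$ satisfies*
$$\mathcal R(n)\lesssim\sqrt{d(K+L)n}+\frac{d^3(K+L)\log n}{\sigma^2}.$$
*If the best entry is unique, it also satisfies*
$$\mathcal R(n)\lesssim\frac{d(K+L)\log n}{\Delta}+\frac{d^3(K+L)\log n}{\sigma^2}.$$

*Proof.* We may assume $n\ge\sigma^{-2}$. By Lemma 2, step 1 and the event that it fails contribute the second term. We condition on its success and bound the regret of the next $n$ pulls. All events refer to the algorithm continued indefinitely.

Let $C_\ell=M\log(1/\delta_\ell)/\varepsilon_\ell$, and let $\mathcal E_\ell$ be the event in Lemma 4. Let $\mathcal A_\ell$ be the event that stage $\ell$ is executed and $\mathcal E_0,\dots,\mathcal E_{\ell-1}$ hold. The invariant (2) holds in stage $0$, and hence in stage $\ell$ on $\mathcal A_\ell$. We claim that the regret is at most a constant times
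$$\sum_{\ell\le\bar\ell}P(\mathcal A_\ell)\,C_\ell. \tag{1}$$

Let $\mathcal F_\ell$ be the event that $\mathcal A_\ell$ holds and either $\mathcal E_\ell$ fails or the run of $x_\ell$ in step 3 aborts. On $\mathcal A_\ell\cap\mathcal E_\ell$ we have $R(x_\ell)\ge\theta_\ell+\varepsilon_\ell$. So Lemmas 3 and 4 give $P(\mathcal F_\ell)\le11\delta_\ell P(\mathcal A_\ell)$. Put $\Phi=\sum_\ell\varepsilon_\ell\mathbb 1\{\mathcal F_\ell\}$. Since $n\varepsilon_\ell\delta_\ell\le C_\ell$, the quantity $n\mathbb E\Phi$ is at most $11$ times (1).

By Lemma 3, we may charge each run of a suboptimal entry $\beta+1$, plus $(\mu-\theta)^+$ per pull. Floors never decrease. So if $\mathcal E_\ell$ is the first event to fail, then $\mu-\theta_h\le5\varepsilon_\ell\le5\Phi$ for all $h\ge\ell$. We now sum the charges.

*Pulls in step 2.* A pull in stage $h$ is charged at most $5\varepsilon_h\mathbb 1\{\mathcal A_h\}+5\Phi$, and the stage has $O(C_h/\varepsilon_h)$ pulls.

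*Pulls in step 3.* Consider the run of $x_h$. If one of $\mathcal E_0,\dots,\mathcal E_h$ fails, each pull is charged at most $5\Phi$. Otherwise it is charged at most $5\varepsilon_h$, and there are three cases.

- If $h$ is not the last executed stage, then the run of $x_{h+1}$ aborted. Thus $\mathcal F_{h+1}$ holds and $5\varepsilon_h\le7\Phi$.
- If stage $h$ exited, then $x_h$ is optimal and there is no charge.
- Otherwise $h=\bar\ell$. Then $\delta_h>9/64$, so $n\varepsilon_h\lesssim C_h$.

*The charges $\beta+1$.* Those of stage $h$, including its run in step 3, sum to $O(C_h)$. We have $C_{h-k}\le(1+k)(3/4)^kC_h$, and therefore
$$\sum_{\ell\le h}C_\ell\lesssim C_h=\sqrt{Mn}\,\sqrt{\delta_h}\log(1/\delta_h)\le\sqrt{Mn}.$$
If $\mathcal E_\ell$ is the first event to fail, then all later stages together are charged $O(\sqrt{Mn})$, and $\sqrt{Mn}\le n\varepsilon_\ell\le n\Phi$.

The total charge is thus $O(n\Phi+\sum_h\mathbb 1\{\mathcal A_h\}C_h)$, which proves the claim. The last display bounds (1) by $O(\sqrt{Mn})$.

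For the second bound, call stage $\ell$ *decisive* if $\varepsilon_\ell\le\Delta/12$ and $\Delta^2\log(1/\delta_\ell)\ge\varepsilon_\ell^2\log n$. Because $\log(1/\delta_\ell)\le\log n$, any other stage has $C_\ell\le12M\Delta^{-1}\log n$. Let $h$ be the first decisive stage, or $\bar\ell$ if there is none. Stage $0$ is not decisive and $C_{\ell+1}\le\frac43C_\ell$, so
$$\sum_{\ell\le h}C_\ell\lesssim C_h\le16M\Delta^{-1}\log n.$$
By Lemma 4, $P(\mathcal A_\ell)\le1/n$ for $\ell>h$, so the rest of (1) is $O(1)$. ∎

### 5.2 Key Lemmas

**Lemma 2.** *Let $R$ have hott rows, $0<\eta\le1/8$ and $n\ge\max\{K+L,\sigma^{-2}\}$. There is a polynomial-time procedure, which does not know $\sigma$, that with probability at least $1-2/n$ returns $\eta$-pure groups after $O(d^3\eta^{-4}(K+L)\sigma^{-2}\log n)$ pulls.*

The procedure estimates each row in $d$ coordinates and computes a determinant-maximizing design on the estimates. In the inner product defined by this design, the base rows are almost orthonormal, so the weights can be read off. See Appendix A.

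**Lemma 3.** *Condition on the history before ${\tt Run}(x,\theta,\beta,m)$, where $\beta\ge0$ and $m\le\infty$. Let $T$ be its number of pulls within the horizon. Then*
$$G(x)\,\mathbb ET\le(\mu-\theta)^+\,\mathbb ET+\beta+1.$$
*If $R(x)\ge\theta+\varepsilon$ for some $\varepsilon>0$, the run aborts with probability at most $e^{-8\varepsilon\beta}$.*

Both claims follow from optional stopping. See Appendix B.

Let $p_*$ be the pivot of the optimal cell. The invariant at the start of stage $\ell$ is
$$G(p_*)\le\varepsilon_\ell,\qquad \mu-5\varepsilon_\ell\le\theta_\ell\le\mu-3\varepsilon_\ell. \tag{2}$$

**Lemma 4.** *Stage $\ell$ always makes $O(C_\ell/\varepsilon_\ell)$ pulls, and $\beta+1$ sums to $O(C_\ell)$ over its runs. Given any history with $\frac18$-pure groups in which (2) holds, there is an event $\mathcal E_\ell$, determined by the end of the stage, with the following properties.*

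1. *Its probability is at least $1-10\delta_\ell$.*
2. *On $\mathcal E_\ell$, if the stage exits, then $G(x_\ell)=0$. If it does not, then $G(x_\ell)\le\varepsilon_\ell$ and (2) holds for $\ell+1$.*
3. *If the best entry is unique and the stage is decisive, then the probability that $\mathcal E_\ell$ holds without an exit is at most $1/n$.*

Lemma 1 contracts the gap of $p_*$ by $2/3$ and noise adds at most $\varepsilon_\ell/12$, which gives the ratio $3/4$. See Appendix C.

### 5.3 Lower Bounds

**Theorem 2.** *Fix any algorithm, and let $d\ge2$ and $K\ge L\ge2d$. The following instances exist, with Bernoulli rewards.*

*(a) If $n\ge M$, there is a hott topics instance with $\sigma\gtrsim d^{-3}$ and a unique best entry on which $\mathcal R(n)\gtrsim\sqrt{d(K+L)n}$ and $\mathcal R(n)\gtrsim d(K+L)/\Delta$.*

*Now let $d=2$, $1/K\le\sigma_0\le1/512$ and $n\ge L/\sigma_0^3$.*

*(b) There is a hott topics instance with $\sigma\ge\sigma_0$ on which $\mathcal R(n)\gtrsim L/\sigma_0^2$.*

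*(c) If hott topics are not required, there is an instance with $\sigma\ge\sigma_0$ on which $\mathcal R(n)\gtrsim\sqrt{Ln/\sigma_0}$. It has at most three distinct rows and three distinct columns.*

The proof is in Appendix D.

### 5.4 One-Sided Hott Topics

When only the rows are hott, the columns may have arbitrarily many extreme points, and Lemma 1 does not apply. The leading term is still free of $\sigma$.

**Theorem 3.** *There is a polynomial-time algorithm that, on any matrix with hott rows, satisfies*
$$\mathcal R(n)\lesssim\sqrt{d^3(K+L)\,n\log n}+\frac{d^7(K+L)\log n}{\sigma^2}.$$

The idea is to look for low rewards. Among the columns that may still be optimal, we find $d+1$ test columns that nearly attain the worst reward of every base row. A row in the optimal group that does well on these tests has little weight on any base row that could hurt it. It is therefore good in the unknown best column. The proof is in Appendix E.

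### 5.5 Discussion

Consider all hott topics instances with $\sigma\ge\sigma_0$, where $\sigma_0$ is at most a small constant times $d^{-3}$. By Theorems 1 and 2(a), their minimax regret is $\Theta(\sqrt{d(K+L)n})$ whenever $n\ge d^5(K+L)\sigma_0^{-4}\log^2n$.

For $K=L$ and $d=2$, in the range of Theorem 2(b), the minimax regret is $\sqrt{Kn}+K/\sigma_0^2$, up to constants and a logarithm in the second term. Without hott topics, it is at least of order $\sqrt{Kn/\sigma_0}$ at all these horizons. At $\sigma_0=1/K$, this is the regret of $K^2$ unrelated arms. In that case low rank alone gives no minimax gain, while hott topics eventually gain a factor of $\sqrt K$. One additional extreme point on each side accounts for the difference.

We can also express $\sigma$ through the volumes used in [14]. Let $\bar c_U$ and $\bar c_V$ be the averages of the squared $d\times d$ minors of $U$ and $V$. The matrix $U^{\mathsf T}U/K$ has trace at most $1$. By the Cauchy–Binet formula, its determinant is at least $d^{-d}\bar c_U$. The AM–GM inequality for its top $d-1$ eigenvalues then bounds the smallest one below by $\bar c_U/(ed)$. The same holds for $V$, so
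$$\sigma^{-2}\le e^2d^2/(\bar c_U\bar c_V).$$
Thus volumes enter our bounds additively, whereas in [14] they multiply the inverse gap.

## 6 Related Work

The closest work is that of Kveton et al. [14], whose class of matrices we use. With submatrix actions, they obtain regret linear in $(K+L)\log n/\Delta_{\min}$, multiplied by inverse volumes, in time exponential in $d$. Their $\Delta_{\min}$ is a gap between squared volumes and is not comparable to $\Delta$. Our bounds also hold in their model, because adding rows and columns to a pulled entry cannot lower the best mean in the action.

For single-entry feedback, Bayati et al. [6] and Stojanovic et al. [18] rely on matrix estimation. For incoherent, well-conditioned matrices of constant rank, [18] obtain roughly $(K+L)\bar\Delta\Delta^{-2}\log^3n$, where $\bar\Delta$ is the average gap. Their gap-free bounds either grow as $n^{2/3}$ or are multiplied by the ratio of the largest gap to the smallest. Jedra et al. [10] obtain $\tilde O(d^{5/4}(K+L)^{3/4}\sqrt n)$ under similar conditions when the row is a random context. Baby and Pal [5] assume hott items, serve all rows in every round, and obtain regret linear in the inverse gap from a matrix completion oracle. Bilinear bandits [11] allow general arm features, but the bound there exceeds $\sqrt{KLn}$ on our problem. None of these works shows that hott topics change the achievable rate.

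Rank-$1$ bandits were introduced by Katariya et al. [12]. Trinh et al. [19] solved them by local search along rows and columns, and Lemma 1 is a local, quantitative extension of the unimodality they use. Factored bandits [21] require the best row to be the same in every column, which can fail inside our cells.

Several of our tools are borrowed. $\tt Halve$ is median elimination [7] combined with Wald's sequential test, and the confidence levels follow Auer and Ortner [3]. Preconditioning a separable matrix by an enclosing ellipsoid is due to Mizutani [15] and Gillis and Vavasis [8]; noise-robust recovery of base rows goes back to Arora et al. [1]. The test columns of Theorem 3 resemble barycentric spanners [4]. The lower bounds use the averaging argument of Auer et al. [2] and a trade-off between information and regret like that of Hao et al. [9].

## 7 Conclusions

Hott topics turn poor conditioning from a factor in the regret into an additive cost. Once the nearly pure rows and columns are known, local search attains the optimal rate without estimating the matrix any further.

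Some questions remain open. The factor $d^3\log n$ in the additive term is probably not tight. We do not know whether one-sided hott topics allow the rate $\sqrt{d(K+L)n}$, or a guarantee as good as Theorem 1 in the gap. Finally, our proofs assume exact mixtures, and it would be useful to know how the gain degrades for approximate ones.

## A Proof of Lemma 2

Let $\xi=\eta^2/(400d)$ and $\alpha_i=(A(i,1),\dots,A(i,d))$. The procedure has four steps. If any of them is undefined, it returns arbitrary groups.

**Subspace.** Let $R_0=R/\sqrt{KL}$. For $k=1,2,\dots$, pull
$$N_k=\lceil3\cdot4^k(K+L)\log(2^kn(K+L))\rceil$$
uniformly random entries. Let $\hat R_k$ be the average of $\sqrt{KL}\,r\,e_i^{\mathsf T}e_j$ over these pulls, where $r$ is the reward at $(i,j)$. Stop once $\hat\sigma:=\sigma_d(\hat R_k)\ge2^{1-k}$, and let $W\in\mathbb R^{L\times d}$ hold the top $d$ right singular vectors of $\hat R_k$.

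We use the matrix Bernstein inequality [20]. If $Z_t$ are independent centered $K\times L$ matrices with $\|Z_t\|\le b$, and both $\|\sum\mathbb EZ_tZ_t^{\mathsf T}\|$ and $\|\sum\mathbb EZ_t^{\mathsf T}Z_t\|$ are at most $v$, then
$$P\Big(\big\|\textstyle\sum Z_t\big\|\ge u\Big)\le(K+L)\exp\Big(-\dfrac{u^2}{2v+2bu/3}\Big).$$
Here we can take $b=K+L$ and $v=N_k(K+L)$. Hence, with probability at least $1-1/n$, we have $\|\hat R_k-R_0\|\le2^{-k}$ for all $k$.

On this event, the step stops by the first $k$ with $3\cdot2^{-k}\le\sigma$, after $O((K+L)\sigma^{-2}\log n)$ pulls. Moreover, $\hat\sigma\ge2\sigma/3$ and $\sigma_d(R_0W)\ge\hat\sigma/2$.

**Coordinates.** Let $f_i=R(i,:)W/\sqrt L$. Then $f_i=\alpha_iF$, where $F$ has rows $f_1,\dots,f_d$. The matrix with rows $f_1,\dots,f_K$ is $\sqrt KR_0W$, and the matrix with rows $\alpha_i$ has norm at most $\sqrt K$. So $\sigma_d(F)\ge\hat\sigma/2$.

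Let $\omega=\sum_j\|W(j,:)\|\le\sqrt{dL}$. Draw $j$ with probability $\|W(j,:)\|/\omega$, pull $(i,j)$, and form
$$r\,\frac{\omega}{\sqrt L}\,\frac{W(j,:)}{\|W(j,:)\|}.$$
This vector has mean $f_i$ and norm at most $\sqrt d$. Let $\hat f_i$ be the average of $m$ such vectors. Then $\mathbb E\|\hat f_i-f_i\|\le\sqrt{d/m}$. By McDiarmid's inequality, with probability at least $1-1/n$, all rows satisfy
$$\|\hat f_i-f_i\|\le\sqrt{d/m}\,\big(1+\sqrt{2\log(nK)}\big).$$
Choose the least $m$ for which this is at most $\xi\hat\sigma/2$. This takes $O(dK\xi^{-2}\sigma^{-2}\log n)$ pulls in total, as claimed. The vectors $y_i=\hat f_iF^{-1}$ then satisfy $\|y_i-\alpha_i\|\le\xi$. In particular, they span $\mathbb R^d$.

**Design.** Compute a distribution $\pi$ on $[K]$ such that $\Sigma=d\sum_i\pi_i\hat f_i^{\mathsf T}\hat f_i$ satisfies $\hat f_i\Sigma^{-1}\hat f_i^{\mathsf T}\le1+\xi$ for all $i$. The maximizer of $\det\Sigma$ has this property even with $\xi=0$ [17], and a suitable $\pi$ can be found in time polynomial in $K$, $d$ and $1/\xi$ [13]. Define
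$$\langle i,k\rangle=\hat f_i\Sigma^{-1}\hat f_k^{\mathsf T}=y_i\Gamma^{-1}y_k^{\mathsf T},\qquad\Gamma=d\sum_i\pi_iy_i^{\mathsf T}y_i .$$

We show that $\Gamma^{-1}$ is close to the identity. First, $\operatorname{tr}\Gamma\le d(1+\xi)^2$. Let $q=\|\Gamma^{-1}\|$. For $a\in[d]$ we have $\alpha_a=e_a$, and so
$$e_a\Gamma^{-1}e_a^{\mathsf T}\le\big(\sqrt{1+\xi}+\xi\sqrt q\big)^2\le(1+\xi)^2+\xi(1+\xi)q.$$
Adding the two traces, the eigenvalues $\lambda$ of $\Gamma^{-1}$ satisfy
$$\sum_\lambda(\lambda+1/\lambda-2)\le6d\xi+2d\xi q.$$
All terms are non-negative, so $q-2\le6d\xi+2d\xi q$, which gives $q\le3$. Every eigenvalue therefore has $(\lambda-1)^2=\lambda(\lambda+1/\lambda-2)\le36d\xi$. It follows that, for all $i$ and $k$,
$$|\langle i,k\rangle-\alpha_i\alpha_k^{\mathsf T}|\le6\sqrt{d\xi}\,(1+\xi)^2+2\xi+\xi^2\le\eta/2.$$

**Groups.** Keep the rows with $\langle i,i\rangle\ge1-\eta/2$. All base rows are kept, and every kept row has $\|\alpha_i\|_\infty\ge\|\alpha_i\|^2\ge1-\eta$. If two kept rows have the same dominant coordinate, then $\langle i,k\rangle\ge(1-\eta)^2-\eta/2>1/2$. Otherwise $\langle i,k\rangle\le2\eta+\eta/2<1/2$. Thus $\langle i,k\rangle>1/2$ is an equivalence relation on the kept rows, and its classes are $\eta$-pure groups. ∎

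## B Proof of Lemma 3

Let $S_s$ be the sum of the first $s$ rewards. The first claim is trivial if $T=0$. Otherwise the run has not aborted after $T-1$ pulls, so $S_T\ge S_{T-1}\ge(T-1)\theta-\beta$. Hence
$$T\mu-S_T\le T(\mu-\theta)^++\beta+1.$$
Since $T$ is a bounded stopping time, the left side has expectation $G(x)\,\mathbb ET$.

By Hoeffding's lemma, $\exp(8\varepsilon(sR(x)-S_s-s\varepsilon))$ is a supermartingale that starts at $1$. If $R(x)\ge\theta+\varepsilon$, it exceeds $e^{8\varepsilon\beta}$ when the run aborts. Ville's inequality gives the second claim. ∎

## C Proof of Lemma 4

The sets passed to $\tt Halve$ in one stage have total size at most $M+d^2\le2M$. So the bounds on the pulls and on $\sum(\beta+1)$ follow from Lemma 5 in Appendix F.

Write $\varepsilon=\varepsilon_\ell$, $\varepsilon'=\frac34\varepsilon$ and $\delta=\delta_\ell$. Let $p$ be the pivot of the optimal cell at the start of the stage, and let $x^+$ be a best entry of its cross. By Lemma 1, $G(x^+)\le\frac23G(p)\le\frac23\varepsilon$. Let $\mathcal E_\ell$ be the intersection of four events.

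- The first-round runs of $p$ and $x^+$ do not abort. By Lemma 3, this fails with probability at most $\delta$.
- The new pivot of the optimal cell has gap at most $\frac23\varepsilon+\frac1{12}\varepsilon=\varepsilon'$. By Lemma 5, this fails with probability at most $4\delta$.
- If step (c) is executed, then $G(x_\ell)\le\varepsilon'+\varepsilon/12$. Given the previous event, this fails with probability at most $4\delta$.
- If step (d) is executed, then $|z-R(x_\ell)|\le\varepsilon/12$. Given the previous event, this fails with probability at most $\delta$, by Lemma 3 and Hoeffding's inequality.

This proves the first claim.

Suppose that $\mathcal E_\ell$ holds. If the stage exits, then $x_\ell=p=x^+$. So $G(p)\le\frac23G(p)$, and $x_\ell$ is optimal. Otherwise $G(x_\ell)\le\varepsilon$. Since $\varepsilon/12=\varepsilon'/9$, we also have $\mu-\frac{11}9\varepsilon'\le z\le\mu+\frac19\varepsilon'$. Thus $z-3.5\varepsilon'\in[\mu-5\varepsilon',\mu-3\varepsilon']$. As $\theta_\ell\le\mu-3\varepsilon'$, the invariant holds for $\ell+1$.

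In a decisive stage, $G(p)<\Delta$, so $p$ is the best entry. On $\mathcal E_\ell$, its first-round run does not abort. Any first-round run that does not abort has average reward at least $\theta_\ell-\beta_{\ell,1}/m_{\ell,1}\ge\mu-6\varepsilon$. For a suboptimal entry, this exceeds the mean by at least $\Delta/2$, which has probability at most $\exp(-m_{\ell,1}\Delta^2/2)\le n^{-2}$. There are at most $M\le n$ first-round runs in (a), and the third claim follows. ∎

## D Proof of Theorem 2

We use the following standard fact. Let two instances have Bernoulli means $R$ and $R'$, with $R'(x)\in[1/8,1/2]$ wherever they differ. Let $T_x$ count the pulls of $x$ in the first $n'$ steps, and let $T\in[0,n']$ be a function of these steps. The chain rule for divergence, Pinsker's inequality and $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ give
$$\mathbb E'T\le\mathbb ET+n'\sqrt{D/2},\qquad D=10\sum_x\mathbb E[T_x]\,(R(x)-R'(x))^2. \tag{3}$$

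**Part (a).** For $2\le a\le d$, define
$$u_1=\tfrac12e_1+\tfrac1{4d}\sum_{b=2}^de_b,\quad u_a=u_1-\tfrac1{4d}e_a,\quad v_1=\tfrac12e_1,\quad v_a=\tfrac12(e_1+e_a).$$
In the reference instance, $\lceil K/2\rceil$ rows have factor $u_1$, and the others are split as evenly as possible among $u_2,\dots,u_d$. The columns are split as evenly as possible into $d$ types. One column of type $b$ has factor $v_b$, and the rest have factor $v_b/2$.

Let $N=\lceil K/2\rceil(d-1)$, so that $\max\{2,M/8\}\le N\le n$. Let $\varepsilon=\frac1{10}\sqrt{N/n}$. For a row $i$ with factor $u_1$ and for $b\ge2$, instance $(i,b)$ changes that factor to $u_1+2\varepsilon e_b$. All factors remain in the simplex. The instance has hott topics, because $u_1$ lies between the new factor and $u_b$. Its best entry is unique, and $\Delta=\varepsilon$.

To bound $\sigma$, note that the system $u_az^{\mathsf T}=y_a$, $a\in[d]$, has the solution $z_a=4d(y_1-y_a)$ for $a\ge2$ and $z_1=2y_1-2\sum_{a\ge2}(y_1-y_a)$. So the matrix with rows $u_a$ has an inverse of norm $O(d^{3/2})$. Similarly, the matrix with rows $v_b$ has an inverse of norm $O(d^{1/2})$. Each row type and each column type has frequency $\gtrsim1/d$, and hence $\sigma\gtrsim d^{-3}$.

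The $N$ instances change disjoint sets of entries, each by at most $\varepsilon$. So for one of them, the number $T$ of pulls of changed entries has $\mathbb ET\le n/N\le n/2$ in the reference instance. Then $D\le1/10$, and (3) gives $\mathbb E'T\le3n/4$. The regret on this instance is at least
$$n\varepsilon/4=\sqrt{Nn}/40=N/(400\Delta).$$

**Parts (b) and (c).** Let $\tau^2=128\sigma_0\le1/4$ and $s\in(0,1]$. Define
$$g=(\tfrac12,0),\qquad h=(\tfrac14,\tfrac\tau4),\qquad g'=(\tfrac12,s\tau).$$
In the reference instance, $\lceil K/2\rceil$ rows and $\lceil L/2\rceil$ columns are *good* and have factor $g$. The others are *bad* and have factor $h$. For a good row $i$ and a good column $j$, instance $(i,j)$ changes both factors to $g'$. This raises entry $(i,j)$ by $s^2\tau^2$ and makes it the best by that margin. It raises the entries of row $i$ in bad columns, and of column $j$ in bad rows, by $s\tau^2/4$. Nothing else changes.

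The matrix $g^{\mathsf T}g+h^{\mathsf T}h$ has determinant $\tau^2/64$ and trace at most $1/2$, so its eigenvalues are at least $\tau^2/32$. In every instance, $g$ and $h$ each make up at least a quarter of the rows and of the columns. Hence $\sigma\ge\tau^2/128=\sigma_0$.

Let $n'=\lfloor L/(8s^4\tau^6)\rfloor\ge32$, and suppose that $n'\le n$. Since $\sigma_0\ge1/K$, we have $n'\le KL/(1024s^4\tau^4)$. Let $X$ be the expected number of pulls in a bad row or bad column during the first $n'$ steps of the reference instance. Each such pull costs at least $1/8$. If $X\ge L/(25s^2\tau^4)$, the regret on the reference instance is therefore $\gtrsim L/(s^2\tau^4)$.

Otherwise, the average of $D$ over the instances $(i,j)$ is at most
$$10\Big(\frac{s^2\tau^4}{16}\cdot\frac{2X}L+s^4\tau^4\cdot\frac{4n'}{KL}\Big)\le\frac1{10}.$$
The average of $\mathbb ET_{(i,j)}$ is at most $n'/4$. By (3) and Jensen's inequality, some instance has $\mathbb E'T_{(i,j)}\le n'/2$. Its regret is at least $n's^2\tau^2/2\gtrsim L/(s^2\tau^4)$.

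For (b), take $s=1$. Then $n'\le n$, and all instances have hott topics because $h=(g+g')/4$. For (c), take $s^4=L/(n\sigma_0^3)$. Again $n'\le n$, and $L/(s^2\tau^4)\gtrsim\sqrt{Ln/\sigma_0}$. ∎

## E Proof of Theorem 3

We may assume $n\ge\sigma^{-2}$ and $n\ge d^3(K+L)\log n$. Apply Lemma 2 with $\eta=1/(640d)$. This accounts for the second term, and we condition on its success. Fix a best entry $(i^*,j^*)$ in which $i^*$ is a base row.

The algorithm works in stages $\varepsilon=1,\frac12,\frac14,\dots$. It maintains a number $v$ and a row $i_c\in P_c$ for each $c\in[d]$, with the invariant
$$\mu+\varepsilon\le v\le\mu+2\varepsilon,\qquad G(i_c,j^*)\le\varepsilon\ \text{ for }c=i^*. \tag{4}$$
Initially $v=2$ and the rows are arbitrary. Put $H=v-R$. Then $H\ge G+\varepsilon$ and $H(i,:)=\sum_{a=0}^dA(i,a)H(a,:)$.

**Relative estimates.** Let $\bar H$ be the mean of $H$ under some distribution on entries. To estimate it with *precision* $\kappa\le1$, pull entries from the distribution until $b_s\le\kappa(\hat H_s-b_s)$. Here $\hat H_s$ is $v$ minus the average of the first $s$ rewards, and $b_s=\sqrt{2\log n/s}$.

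By Hoeffding's inequality, with probability at least $1-2/n^2$ we have $|\hat H_s-\bar H|\le b_s$ in all calls and at all times within the horizon. We work on this event. A call then returns a value in $(1\pm\kappa)\bar H$, and it stops no later than when $b_s\le\kappa\bar H/3$. The mean gap of its distribution is at most $\min\{1,\bar H\}$, so it contributes $O(\kappa^{-2}\varepsilon^{-1}\log n)$ to the regret.

**A stage.** All estimates have precision $0.01$ unless stated otherwise. For each $c\in[d]$, do the following.

1. Estimate $H(i_c,j)$ for all $j$, and let $J=\{j:\hat H(i_c,j)\le4\varepsilon\}$. If $J$ is empty, skip this $c$.
2. Let $\mathcal T$ be a multiset holding one column of $J$, and write $w(i)=\sum_{j\in\mathcal T}H(i,j)$. Repeat $d$ times:
   - Estimate $w(i)$ for all rows, and let $s_a$ minimize $\hat w$ over $P_a$ for each $a\in[d]$.
   - Estimate $H(s_a,j)$ for all $(a,j)\in[d]\times J$. Find the pair that maximizes $\hat H(s_a,j)/\hat w(s_a)$, and add its column to $\mathcal T$.
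3. Estimate $w$ on $P_c$ with precision $\eta$, and replace $i_c$ by the minimizer.

Finally, estimate $H(i_c,j)$ for all $c$ and $j$. Let $z$ be the smallest estimate, call its entry the *leader*, and set $v\gets v-z+0.9\varepsilon$. After the first stage with $\varepsilon\le\sqrt{d^3(K+L)\log n/n}$, pull the leader forever.

**The test columns.** Let $\rho(a,j)=H(a,j)/w(a)$, and let $\rho$ be its maximum over $0\le a\le d$ and $j\in J$. These ratios decrease as $\mathcal T$ grows, and $\rho(0,j)\le1$. We claim that $\rho\le4$ after step 2.

Consider an iteration with $\rho>4$. Since $a\in P_a$ and $A(s_a,a)\ge0.99$, we have $0.99\,w(a)\le w(s_a)\le1.03\,w(a)$. Hence $\sum_{b\ne a}A(s_a,b)w(b)\le0.04\,w(a)$, and so for $j\in J$,
$$0.99\,\rho(a,j)\le\frac{H(s_a,j)}{w(a)}\le\rho(a,j)+0.04\,\rho .$$
The estimated ratio is the middle term times a factor in $[0.95,1.04]$. Its maximum is thus at least $0.94\rho$, and the chosen pair satisfies $\rho(a,j)\ge\rho/2>2$.

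In particular, $H(a,j)\ge\frac12\max_{j'\in J}H(a,j')$. Once $j$ is added, all ratios of $a$ are therefore at most $2$, and $a$ cannot be chosen again while $\rho>4$. So either $\rho\le4$ in some iteration, or all $d$ base rows are chosen and $\rho\le2$ at the end. This proves the claim.

**The invariant.** Let $c=i^*$. By (4), $H(i_c,j^*)\le3\varepsilon$, so $j^*\in J$. Every $j\in J$ satisfies $(1-\eta)H(i^*,j)\le H(i_c,j)\le4\varepsilon/0.99$. Thus $H(i^*,j)\le5\varepsilon$ on $J$, and $w(i^*)\le10d\varepsilon$ after step 2.

The new row $i_c$ has $w(i_c)\le(1+3\eta)w(i^*)$, and so $\sum_{b\ne i^*}A(i_c,b)w(b)\le4\eta\,w(i^*)$. Using $G(i^*,j^*)=0$ and the claim, we get
$$G(i_c,j^*)=\sum_{b\ne i^*}A(i_c,b)G(b,j^*)\le4\sum_{b\ne i^*}A(i_c,b)w(b)\le160\eta d\varepsilon=\varepsilon/4 .$$
Therefore $0.99(v-\mu)\le z\le1.01(v-\mu+\varepsilon/4)$. This gives $v-z\in[\mu-0.28\varepsilon,\mu+0.02\varepsilon]$, so (4) holds with $\varepsilon/2$ after the update. The leader has gap at most $z/0.99-(v-\mu)\le\varepsilon$, where $v$ is the value before the update.

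**Regret.** A stage makes $O(d^2K+d^3L)$ calls with precision $0.01$ and at most $K$ calls with precision $\eta$. Its regret is $O(d^3(K+L)\varepsilon^{-1}\log n)$. Summing this geometric series and adding $n\varepsilon$ for the final leader gives the first term of the theorem. ∎

## F Technical Lemmas

**Lemma 5.** *Write $\varepsilon=\varepsilon_\ell$ and $\delta=\delta_\ell$. The procedure ${\tt Halve}_\ell(E)$ makes $O(|E|\varepsilon^{-2}\log(1/\delta))$ pulls, and $\beta+1$ sums to $O(|E|\varepsilon^{-1}\log(1/\delta))$ over its runs. If $\theta_\ell\le\mu-3\varepsilon$ and $\gamma=\min_{x\in E}G(x)\le\varepsilon$, then with probability at least $1-4\delta$ its output has gap at most $\gamma+\varepsilon/12$.*

*Proof.* Round $r$ has at most $4|E|2^{-r}$ entries. The first two bounds follow because $\sum_rr(8/9)^r$ and $\sum_rr2^{-r}$ converge.

Write $a_r=a_{\ell,r}$, and suppose that the best entry $x$ in round $r$ has gap at most $2\varepsilon$. By Lemma 3 and Hoeffding's inequality, its score is at least $R(x)-a_r$, except with probability $2\delta2^{-r}$.

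Call an entry *poor* if its mean is below $R(x)-2a_r$. A poor entry scores at least $R(x)-a_r$ with probability at most $\delta2^{-r}$, since aborting only lowers the score. By Markov's inequality, the poor entries with such a score make up less than half of the round, except with probability $2\delta2^{-r}$.

When both events hold, some entry that is not poor is kept, so the smallest gap grows by at most $2a_r$. Since $\sum_r2a_r=\varepsilon/12$, the supposition carries over to the next round. A union bound over the rounds completes the proof. ∎
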